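# Projective Planes Are Optimal Collusion Patterns for Symmetric Private Information Retrieval When Only Colluding Servers Share Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric private information retrieval (SPIR) from replicated databases when the common randomness consists of independent keys, each known only inside one colluding set. In this model some collusion is needed for a positive rate, and we ask which collusion pattern is the best. For at least two messages and $N=q^2+q+1$ servers, $q\ge2$, we prove that the capacity of every pattern is at most $q^2/(q^2+q+1)$. Some pattern attains this value if and only if a projective plane of order $q$ exists, and every such pattern contains all the lines of a plane with at most one exception. If the colluding sets have at most $T\ge2$ servers and $N\ge 2T-1$, the capacity is at most $\left(1+\frac1{T-1}+\frac1{N-T}\right)^{-1}$. This value is attainable if and only if there is a Steiner system on $N$ points with block size $T$, possibly with a hole. Both converses hold for linear and nonlinear schemes.

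## I. Introduction

A private retrieval system that protects both the user and the database makes two demands on its servers. They must be kept apart, so that nobody sees too many queries. They must also hold a common secret, so that their answers can be masked consistently. These demands conflict, because an operator who can install a secret on a group of servers may also be able to read their queries.

Private information retrieval (PIR) was introduced in [1], and its capacity, the largest number of desired symbols per downloaded symbol, was found in [2]. In symmetric PIR (SPIR) [3], the user must in addition learn nothing about the undesired messages. With $N$ non-colluding replicated servers, the SPIR capacity is [4]

$$
C_{\rm SPIR}=\begin{cases}1-\dfrac1N & \text{if } \rho\ge \dfrac1{N-1},\\[2mm] 0&\text{otherwise,}\end{cases}\tag{1}
$$

where $\rho$ is the amount of common randomness per message symbol. If any $T$ servers may collude and any $E$ may be tapped, then $N$ is replaced by $N/\max(T,E)$ [5].

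Arbitrary collusion patterns were proposed in [6], and their PIR capacity for replicated databases was found in [7]. Cheng, Liu and Kang [8] solved the SPIR problem for an arbitrary collusion pattern $\mathcal P_c$ and eavesdropping pattern $\mathcal P_e$. They showed that (1) holds with $N$ replaced by the fractional covering number $F^*$ of $\mathcal P_c\cup\mathcal P_e$. In their model collusion never helps, and the two patterns are interchangeable.

The model of [8] lets all $N$ servers share a key, although they do not form a colluding set. In this paper, a key may be shared only by servers that may collude. One can think of each colluding set as the servers reachable by one operator, who gives them a key and may observe their queries. Larger colluding sets now provide more useful keys, but they also see more. We ask: *which collusion pattern on $N$ servers has the largest capacity?*

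Restricted common randomness has been studied before. For SPIR, coded randomness is considered in [9], and Meel and Ulukus [10] let the keys follow a storage graph on non-colluding servers. Independent groupwise keys are used in secure summation and aggregation [11], [12]. In particular, Zhao and Sun [11] decide the feasibility of secure summation for arbitrary key and collusion hypergraphs. In these works the key structure is given separately from the collusion structure, so the question above does not arise. Designs have appeared in private retrieval in other roles, such as anonymity among users [15] and storage codes [16].

We first extend the linear program of [8] to keys shared within colluding sets. This step uses standard tools. Our main contribution is to maximize the value of that program over all patterns. For $N=q^2+q+1$, $q\ge2$, we obtain an upper bound that is attained exactly when a projective plane of order $q$ exists. For colluding sets of size at most $T$ and $N\ge 2T-1$, Steiner systems with a hole play the same role.

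The closest combinatorial results that we know concern families of pairwise intersecting sets. The load of such a family on $N$ points is at least $1/\sqrt N$, and projective planes nearly attain this [13]. Füredi [14] proved that if the sets have at most $T$ points, then the fractional matching number is at most $T-1+1/T$, with projective planes as the extremal case. These results do not apply to our problem, because colluding sets need not intersect. Moreover, our main theorem places no restriction on their sizes.

## II. System Model

Each of $N$ servers stores $K\ge2$ independent messages $W_1,\dots,W_K$, each uniform on $\mathbb F^L$ for a finite field $\mathbb F$. All random variables have finite alphabets, and logarithms are to the base $|\mathbb F|$. We write $W=W_{1:K}$.

As in [8], the collusion pattern $\mathcal P_c=\{\mathcal T_1,\dots,\mathcal T_M\}$ lists the maximal colluding sets, and these cover $[1:N]$. The eavesdropping pattern $\mathcal P_e$ lists the maximal eavesdropping sets and may be empty. Neither pattern contains $[1:N]$. We call a set of servers *protected* if it is contained in a member of $\mathcal P_c\cup\mathcal P_e$. For $\mathcal B\subseteq[1:N]$, let

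$$\Gamma(\mathcal B)=\{m:\mathcal T_m\cap\mathcal B\ne\emptyset\}.$$

The common randomness $S=(S_1,\dots,S_M)$ consists of mutually independent keys, and $S_m$ is available only to the servers in $\mathcal T_m$. Keys are not relayed between servers. A key of a smaller colluding set, or the private randomness of one server, can be treated as part of some $S_m$. The designer chooses the key sizes subject to $H(S)\le\rho L$.

To retrieve $W_\theta$, the user sends the query $Q_n^{[\theta]}$ to Server $n$. The variables $W$, $S$ and $Q_{1:N}^{[\theta]}$ are mutually independent. The answer of Server $n$ satisfies

$$H\big(A_n^{[\theta]}\,\big|\,Q_n^{[\theta]},W,S_{\Gamma(\{n\})}\big)=0.\tag{2}$$

The following four requirements are those of [8], and they are imposed for every $\theta\in[1:K]$.

1. *Correctness:*
$$H\big(W_\theta\,\big|\,A_{1:N}^{[\theta]},Q_{1:N}^{[\theta]}\big)=0.\tag{3}$$
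2. *Database privacy against the user:* with $W_{\bar\theta}$ denoting the undesired messages,
$$I\big(W_{\bar\theta};A_{1:N}^{[\theta]},Q_{1:N}^{[\theta]}\big)=0.\tag{4}$$
3. *User privacy:* for every $\mathcal T\in\mathcal P_c$,
$$\big(Q_{\mathcal T}^{[1]},A_{\mathcal T}^{[1]},W,S\big)\sim\big(Q_{\mathcal T}^{[\theta]},A_{\mathcal T}^{[\theta]},W,S\big).\tag{5}$$
4. *Database privacy against the eavesdropper:* for every $\mathcal E\in\mathcal P_e$,
$$I\big(W;A_{\mathcal E}^{[\theta]},Q_{\mathcal E}^{[\theta]}\big)=0.\tag{6}$$

The rate of a scheme is $L/\sum_nH(A_n^{[\theta]})$. The capacity $C_\rho(\mathcal P_c,\mathcal P_e)$ is the supremum of the rate over all $L$ and all schemes, and it is zero if there is no scheme. The largest capacity with $N$ servers is

$$C^*(N)=\max_{\mathcal P_c}\ \sup_\rho\ C_\rho(\mathcal P_c,\emptyset).$$

A *Steiner system with block size $T$ and hole* $\mathcal H\subsetneq[1:N]$ is a family of $T$-subsets of $[1:N]$, called blocks, with the following property. Two distinct servers lie in no common block if both belong to $\mathcal H$, and in exactly one common block otherwise. For $|\mathcal H|\le1$ this is an ordinary Steiner system $S(2,T,N)$. A *projective plane of order* $q\ge2$ is an $S(2,q+1,q^2+q+1)$, and its blocks are called lines. Any two lines of a plane meet.

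For a vector $\mathbf v$ indexed by the servers, we write $v(\mathcal B)=\sum_{n\in\mathcal B}v_n$. We also write $x^+=\max(x,0)$.

## III. Main Results

Our main result bounds the capacity of all patterns at once.

**Theorem 1.** *Let $K\ge2$, let $q\ge2$ be an integer, and let $N=q^2+q+1$. For all $\mathcal P_c$, $\mathcal P_e$ and $\rho$,*

$$C_\rho(\mathcal P_c,\mathcal P_e)\le\frac{q^2}{q^2+q+1}.\tag{7}$$

*If equality holds, then there is a projective plane of order $q$ on $[1:N]$ whose lines, with at most one exception, belong to $\mathcal P_c$.*

*Conversely, suppose that $\mathcal P_c$ consists of all the lines of such a plane, or of all but one, that every eavesdropping set lies in a line, and that $\rho\ge(q+1)/q^2$. Then equality is achieved over every finite field with $L=q^3$.*

The second result covers the case where each operator can reach only a limited number of servers.

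**Theorem 2.** *Let $K\ge2$, $T\ge2$ and $N\ge2T-1$. If every colluding set has at most $T$ servers, then for all $\mathcal P_e$ and $\rho$,*

$$C_\rho(\mathcal P_c,\mathcal P_e)\le\left(1+\frac1{T-1}+\frac1{N-T}\right)^{-1}.\tag{8}$$

*If equality holds, then $\mathcal P_c$ contains a Steiner system on $[1:N]$ with block size $T$ and a possibly empty hole. Conversely, equality holds if $\mathcal P_c$ is such a system, every eavesdropping set lies in a block, and $\rho\ge\frac1{T-1}+\frac1{N-T}$.*

For an arbitrary number of servers, the proofs give the following.

**Corollary 1.** *For $K\ge 2$ and $N\ge7$, we have $C^*(N)<1-1/\sqrt N$. As $N\to\infty$,*

$$C^*(N)=1-\frac{1+o(1)}{\sqrt N}.$$

These statements are proved in Section IV. We first point out some consequences.

**Remark 1.** By Theorem 1, $C^*(q^2+q+1)=q^2/(q^2+q+1)$ if and only if a projective plane of order $q$ exists. This holds for every prime power $q$, so that $C^*(7)=4/7$, $C^*(13)=9/13$ and $C^*(21)=16/21$. There is no plane of order $6$ [17] or of order $10$ [18]. Hence $C^*(43)<36/43$ and $C^*(111)<100/111$, however long the messages are. The statement $C^*(157)=144/157$ is equivalent to the existence of a plane of order $12$.

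**Remark 2.** The capacity is not monotone in the collusion pattern. It is zero whenever the colluding sets are disjoint, and in particular when there is no collusion (see Section IV-A). It reaches the bound (7) at a plane. If any $N-1$ servers may collude, it is at most $1/N$, even with a global key [5].

**Remark 3.** The interchangeability found in [8] depends on the global key. Let $\mathcal P_c$ be a plane, let $\mathcal P_e$ consist of the singletons, and let $\rho\ge(q+1)/q^2$. The capacity is then $q^2/(q^2+q+1)$. If the two patterns are exchanged, it is zero.

**Remark 4.** The lines of a plane have $F^*=N/(q+1)$. For this pattern, our scheme therefore matches both the rate and the total key size that [8] obtains with a key known to all servers.

**Remark 5.** By Theorem 2, colluding sets of size at most $T$ cannot give rate $1-1/T$, however many servers are used. For fixed $T$, Wilson's theorem [19] provides an $S(2,T,N)$ for all sufficiently large $N$ with $(T-1)\mid(N-1)$ and $T(T-1)\mid N(N-1)$. For these $N$, (8) is the exact optimum.

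## IV. Proofs

### A. The capacity of a given pair of patterns

Consider the linear program

$$
\begin{aligned}
\text{(LP)}\qquad\max_{\mathbf y,\mathbf r}\quad&\Phi=\sum_{n=1}^Ny_n\\
\text{s.t.}\quad&y(\mathcal B)\le\sum_{m\in\Gamma(\mathcal B)}r_m\quad\text{for every protected }\mathcal B,\\
&\sum_{m=1}^Mr_m=1,\qquad\mathbf y\ge\mathbf 0,\quad\mathbf r\ge\mathbf 0.
\end{aligned}\tag{9}
$$

Here $y_n$ represents the download from Server $n$ and $r_m$ the size of $S_m$, both relative to the total key size. Let $\Phi^*$ be the optimal value.

**Theorem 3.** *Let $K\ge2$. If $\Phi^*>1$ and $\rho\ge1/(\Phi^*-1)$, then $C_\rho(\mathcal P_c,\mathcal P_e)=1-1/\Phi^*$. Otherwise the capacity is zero.*

Achievability is proved in Appendix A and the converse in Appendix B. With a global key, every nonempty protected set would have right-hand side $1$ in (9), which gives the program of [8]. If the colluding sets are disjoint, then $y(\mathcal T_m)\le r_m$ for all $m$. In that case $\Phi^*\le1$ and the capacity is zero.

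It is convenient to read (LP) probabilistically. Let $\mathcal R$ be a random set that equals $\mathcal T_m$ with probability $r_m$, and call $\mathcal T_m$ *active* if $r_m>0$. The constraints say that

$$y(\mathcal B)\le\Pr[\mathcal R\cap\mathcal B\ne\emptyset]\quad\text{for every protected }\mathcal B.\tag{10}$$

Define

$$p_a=\Pr[a\in\mathcal R],\qquad p_{ab}=\Pr[a,b\in\mathcal R],\qquad e_a=p_a-y_a.$$

Singletons are protected, so $e_a\ge0$. The objective value is

$$\Phi=\mathbb E|\mathcal R|-e([1:N]).\tag{11}$$

### B. Achievability

The scheme with $L=q^3$ claimed in Theorem 1 is given in Appendix A, together with an example. For Theorem 2 we exhibit a feasible point of (LP).

**Theorem 4.** *Let $\mathcal P_c$ be a Steiner system with block size $T$ and hole $\mathcal H$, where $2\le T<N$, and let every eavesdropping set lie in a block. Then $\Phi^*\ge T-\frac{(T-1)^2}{N-1}$.*

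*Proof.* Let $e_n=0$ for $n\in\mathcal H$ and $e_n=\epsilon>0$ otherwise, and set $r_m=e(\mathcal T_m)/(T-1)$. A server outside $\mathcal H$ lies in $(N-1)/(T-1)$ blocks, so

$$\sum_mr_m=\frac{N-1}{(T-1)^2}\,e([1:N]).$$

Choose $\epsilon$ so that this sum is $1$, and set $y_n=p_n-e_n$. Each block has at most one server in $\mathcal H$. Hence $r_m\ge\epsilon$ for all $m$, and so $y_n\ge0$.

Let $\emptyset\ne\mathcal B\subseteq\mathcal T_m$. Every other block meets $\mathcal B$ in at most one server, which gives

$$\Pr[\mathcal R\cap\mathcal B\neq\emptyset]=p(\mathcal B)-(|\mathcal B|-1)r_m.$$

Since $e_n\le r_m$ for all $n$, we also have

$$e(\mathcal B)=(T-1)r_m-e(\mathcal T_m\setminus\mathcal B)\ge(|\mathcal B|-1)r_m.$$

Thus (10) holds, and (11) gives the stated value. ∎

### C. Converse

Throughout this subsection, the patterns are arbitrary and $(\mathbf y,\mathbf r)$ is a feasible point of (LP) with value $\Phi$. We first bound $\Phi$ when the active sets are small. We then show that a large value of $\Phi$ forces them to be small.

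The first lemma combines (10) with Kounias' bound on the probability of a union [20].

**Lemma 1.** *If $\mathcal B$ is protected and $b\in\mathcal B$, then*

$$\sum_{a\in\mathcal B\setminus\{b\}}p_{ab}\le e(\mathcal B).\tag{12}$$

*If equality holds, then every active set that contains at least two servers of $\mathcal B$ contains $b$.*

*Proof.* Let $X=|\mathcal R\cap\mathcal B|$. By (10),

$$e(\mathcal B)\ge\mathbb EX-\Pr[X\ge1]=\mathbb E(X-1)^+\ge\mathbb E\big[(X-1)\mathbf 1\{b\in\mathcal R\}\big]=\sum_{a\in\mathcal B\setminus\{b\}}p_{ab}.$$

The second inequality is strict if $\Pr[X\ge2,\ b\notin\mathcal R]>0$. ∎

The next lemma turns this local bound into one that holds for every set of servers, protected or not.

**Lemma 2.** *For every nonempty $\mathcal U\subseteq[1:N]$,*

$$(|\mathcal U|-1)\,e(\mathcal U)\ge\mathbb E\Big[\big((|\mathcal R\cap\mathcal U|-1)^+\big)^2\Big].\tag{13}$$

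*Proof.* Let $\mathcal B=\mathcal R\cap\mathcal U$, which is a random protected set. Two servers $a,b\in\mathcal U$ both lie in $\mathcal B$ with probability $p_{ab}$. Therefore

$$(|\mathcal U|-1)\,e(\mathcal U)\ \ge\ \sum_{b\in\mathcal U}e_b\,\big|\{a\in\mathcal U\setminus\{b\}:p_{ab}>0\}\big|\ =\ \mathbb E\Bigg[\sum_{b\in\mathcal B}e_b\sum_{a\in\mathcal B\setminus\{b\}}\frac1{p_{ab}}\Bigg].\tag{14}$$

Fix a value of $\mathcal B$ that has positive probability and at least two servers. All its pairs have $p_{ab}>0$, so $e(\mathcal B)>0$ by Lemma 1. For each $b\in\mathcal B$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\sum_{a\in\mathcal B\setminus\{b\}}\frac1{p_{ab}}\ \ge\ \frac{(|\mathcal B|-1)^2}{\sum_{a\in\mathcal B\setminus\{b\}}p_{ab}}\ \ge\ \frac{(|\mathcal B|-1)^2}{e(\mathcal B)}.\tag{15}$$

Multiplying by $e_b$ and summing over $b\in\mathcal B$ shows that the bracket in (14) is at least $(|\mathcal B|-1)^2$. For $|\mathcal B|\le1$ the bracket is zero. ∎

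**Theorem 5.** *Let $T\ge2$ be an integer, let $N\ge2T-1$, and suppose that every active set has at most $T$ servers. Then*

$$\Phi\le T-\frac{(T-1)^2}{N-1}.\tag{16}$$

*If equality holds, the active sets form a Steiner system with block size $T$ and hole $\mathcal H=\{n:e_n=0\}$.*

*Proof.* By (11) and Lemma 2 with $\mathcal U=[1:N]$,

$$\Phi\le\mathbb E\left[|\mathcal R|-\frac{(|\mathcal R|-1)^2}{N-1}\right].$$

Since $N-1\ge2(T-1)$, the function $x-(x-1)^2/(N-1)$ is strictly increasing on $[1,T]$. This proves (16).

Suppose that equality holds. Then every active set has exactly $T$ servers, and (14) is tight for $\mathcal U=[1:N]$. Moreover, both inequalities of (15) are tight for every active set $\mathcal B$ and every $b\in\mathcal B\setminus\mathcal H$. For such $\mathcal B$ and $b$ we obtain two facts:

- (i) $p_{ab}$ has the same value for all $a\in\mathcal B\setminus\{b\}$.
- (ii) Every active set that contains two servers of $\mathcal B$ contains $b$.

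If $p_{ab}>0$, then $\{a,b\}$ is protected, and Lemma 1 gives $e_a+e_b>0$. Hence no active set contains two servers of $\mathcal H$, and in particular $\mathcal H\ne[1:N]$. Tightness of (14) shows that every pair not contained in $\mathcal H$ lies in some active set.

It remains to exclude two distinct active sets $\mathcal B,\mathcal B'$ with $|\mathcal B\cap\mathcal B'|\ge2$. For such sets, (ii) gives $\mathcal B\setminus\mathcal H\subseteq\mathcal B'$. The two sets have the same size and $|\mathcal B\cap\mathcal H|\le1$, so $\mathcal B\setminus\mathcal B'=\{h\}$ for some $h\in\mathcal H$. Choose distinct $b,b'\in\mathcal B\cap\mathcal B'$. Neither lies in $\mathcal H$.

By (ii) applied to $b'$, every active set containing $b$ and $h$ also contains $b'$. On the other hand, $\mathcal B'$ contains $b$ and $b'$ but not $h$. Hence $p_{b'b}>p_{hb}$, which contradicts (i). ∎

We now remove the assumption on the sizes. The idea is that a protected set of $T+1$ servers forces $\mathbf y$ away from the constant vector $1/T$, while Lemma 2 shows that a good solution must stay close to that vector.

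**Theorem 6.** *Let $N\ge7$. Define the real number $T\ge3$ by $N=T^2-T+1$, and let $\tau=\frac1{(2T-1)(T+1)}$.*

- *(a) We have $\Phi\le N/T+\tau$.*
- *(b) If $T$ is an integer and $\Phi\ge N/T$, then every protected set has at most $T$ servers.*

*Proof.* Put $z_n=y_n-1/T$ and $Z=\sum_nz_n=\Phi-N/T$.

*Step 1: a linear form of Lemma 2.* Every set $\mathcal U$ of $u$ servers satisfies

$$e(\mathcal U)\ge\frac2T\big(p(\mathcal U)-1\big)-\frac{u-1}{T^2}.\tag{17}$$

For $u\le1$, the right-hand side is nonpositive. For $u\ge2$, apply the inequality

$$\frac{x^2}{u-1}\ge\frac{2x}T-\frac{u-1}{T^2}$$

to $x=(|\mathcal R\cap\mathcal U|-1)^+$. Taking expectations and using Lemma 2 and $\mathbb Ex\ge p(\mathcal U)-1$ gives (17).

Substituting $p_n=1/T+z_n+e_n$ into (17) and multiplying by $T$, we obtain

$$\sum_{n\in\mathcal U}c_n\le2-\frac1T,\qquad\text{where}\quad c_n=\frac1T+2z_n-(T-2)e_n.$$

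The choice $\mathcal U=\{n:c_n>0\}$ gives $\sum_nc_n^+\le2-1/T$. Define the truncated weights

$$w_n=\min\{y_n,\ 1/T+\tau\}=y_n-(z_n-\tau)^+.$$

They lie in $[0,1/T+\tau]$, so

$$\sum_nw_nc_n\le\Big(\frac1T+\tau\Big)\Big(2-\frac1T\Big).\tag{18}$$

*Step 2: eliminating the $e_n$.* Every colluding set satisfies $y(\mathcal T_m)\le1$ by (10). Therefore

$$\sum_ny_n^2+\sum_nw_ne_n\ \le\ \sum_ny_np_n\ =\ \mathbb E\,y(\mathcal R)\ \le\ 1.\tag{19}$$

Adding $T-2$ times (19) to (18) cancels the $e_n$ and leaves

$$\sum_n\Big[(T-2)y_n^2+w_n\Big(2z_n+\frac1T\Big)\Big]\le T-2+\Big(\frac1T+\tau\Big)\Big(2-\frac1T\Big).\tag{20}$$

The $n$-th term on the left equals $\frac{T-1}{T^2}+\big(2-\frac1T\big)z_n+g(z_n)$, where

$$g(z)=Tz^2-(z-\tau)^+\Big(2z+\frac1T\Big).$$

Since $N=T^2-T+1$, we have $N\frac{T-1}{T^2}=T-2+\frac1T\big(2-\frac1T\big)$. Thus (20) becomes

$$\sum_ng(z_n)\le\frac{2T-1}{T}\,(\tau-Z).\tag{21}$$

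*Step 3: $g(0)=0$, and $g(z)>0$ for all $z\ne0$.* This is clear for $z\le\tau$. For $z>\tau$,

$$g(z)=(T-2)z^2-\Big(\frac1T-2\tau\Big)z+\frac\tau T.$$

The discriminant of this quadratic, multiplied by $T^2/\tau^2$, equals

$$(2T^2-T-1)^2-4T(T-2)(2T^2+T-1)=-T^2\big(4T(T-2)-9\big)-(6T-1).$$

This is negative for $T\ge3$, and the leading coefficient $T-2$ is positive. Hence the quadratic is positive. Part (a) now follows from (21).

*Step 4: no protected set is large.* Let $T$ be an integer and let $Z\ge0$. Then (21) gives

$$\sum_ng(z_n)\le\frac{2T-1}T\,\tau=\frac1{T(T+1)}.\tag{22}$$

Suppose that some protected set has more than $T$ servers, and let $\mathcal B$ consist of $T+1$ of them. By (10), $y(\mathcal B)\le1$, that is, $z(\mathcal B)\le-1/T$. The negative $z_n$ with $n\in\mathcal B$ thus sum to at most $-1/T$, and there are at most $T+1$ of them. By the Cauchy–Schwarz inequality,

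$$\sum_{n\in\mathcal B:\ z_n<0}g(z_n)=T\sum_{n\in\mathcal B:\ z_n<0}z_n^2\ \ge\ \frac1{T(T+1)}.$$

Since $Z\ge0$, some other server has $z_n>0$. By Step 3, this server contributes a strictly positive term to (22), and no term is negative. This contradicts (22). ∎

### D. The largest capacity

*Proof of Theorem 2.* Let $\Phi_0=T-(T-1)^2/(N-1)$. Then

$$\frac1{\Phi_0-1}=\frac{N-1}{(T-1)(N-T)}=\frac1{T-1}+\frac1{N-T},$$

so the right-hand side of (8) is $1-1/\Phi_0$. Theorem 3, together with Theorem 5 applied to an optimal solution of (LP), gives (8) and the necessary condition for equality. For a Steiner system with a hole, Theorems 4 and 5 give $\Phi^*=\Phi_0$, and Theorem 3 gives equality. ∎

*Proof of Theorem 1.* Let $T=q+1$, so that $N=T^2-T+1\ge2T-1$. Suppose that $C_\rho(\mathcal P_c,\mathcal P_e)\ge q^2/N=1-T/N$. By Theorem 3, an optimal solution of (LP) has $\Phi^*\ge N/T$. By Theorem 6(b), all its active sets have at most $T$ servers. Theorem 5 then gives

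$$\Phi^*\le T-\frac{(T-1)^2}{T(T-1)}=\frac NT.$$

This proves (7). It also shows that, when equality holds, the active sets form a Steiner system with block size $T$ and some hole $\mathcal H$.

We now determine the size of the hole. A server outside $\mathcal H$ lies in $(N-1)/(T-1)=T$ blocks. These blocks cover all servers, and each has at most one server in $\mathcal H$, so $|\mathcal H|\le T$. If $\mathcal H\ne\emptyset$, the blocks through a server of $\mathcal H$ partition $[1:N]\setminus\mathcal H$ into sets of size $T-1$. Hence $|\mathcal H|\equiv N\equiv1\pmod{T-1}$. It follows that $|\mathcal H|\in\{0,1,T\}$.

If $|\mathcal H|\le1$, the active sets form a projective plane of order $q$. If $|\mathcal H|=T$, they form such a plane once $\mathcal H$ is added as a line. The achievability statement is proved in Appendix A-D. ∎

*Proof of Corollary 1.* With $T$ and $\tau$ as in Theorem 6, we have $1/T+\tau\le1/3+1/20<1/2$. By Theorem 6(a), every pattern satisfies

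$$\Phi^*\le T-1+\frac1T+\tau<T-\frac12=\sqrt{N-\tfrac34}<\sqrt N.$$

Theorem 3 gives the upper bound. For the lower bound, let $q$ be the largest prime with $q^2+q+1\le N$. By the prime number theorem, $q=(1-o(1))\sqrt N$. Place a plane of order $q$ on $q^2+q+1$ of the servers, and let the others be singleton colluding sets that are never queried. The resulting rate is $1-\frac{q+1}{q^2+q+1}>1-\frac1q$. ∎

## V. Conclusions

When only colluding servers share keys, the collusion pattern both limits an SPIR system and supplies its randomness. We have shown that a projective plane is an optimal pattern for its number of servers, and that any pattern with the same capacity on those servers contains a plane with at most one line removed. For colluding sets of size at most $T$ and $N\ge2T-1$, Steiner systems with a hole are optimal whenever they exist. When $N$ is not the number of points of a projective plane, we have determined $1-C^*(N)$ only to first order, and its exact value remains open.

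## Appendix A: Achievable Schemes

### A. An illustrative example: $q=2$, $N=7$

Let $\mathcal T_1,\dots,\mathcal T_7$ be

$$\{1,2,5\},\ \{3,4,5\},\ \{1,3,6\},\ \{2,4,6\},\ \{1,4,7\},\ \{2,3,7\},\ \{5,6,7\}.$$

Take $L=8$. Each of $S_1,\dots,S_6$ is one uniform symbol, and $S_7$ is empty. Write all the messages as one row vector $\mathbf W$ of length $8K$. The user draws independent uniform column vectors $U_1,\dots,U_6$ of the same length. With $X_m=\mathbf WU_m+S_m$, the answers are as follows.

| Server | First symbol | Second symbol |
|---|---|---|
| 1 | $X_3-X_1+W_\theta^1$ | $X_5-X_1+W_\theta^2$ |
| 2 | $X_4-X_1+W_\theta^3$ | $X_6-X_1+W_\theta^4$ |
| 3 | $X_3-X_2+W_\theta^5$ | $X_6-X_2+W_\theta^6$ |
| 4 | $X_4-X_2+W_\theta^7$ | $X_5-X_2+W_\theta^8$ |
| 5 | $X_1$ | $X_2$ |
| 6 | $X_3$ | $X_4$ |
| 7 | $X_5$ | $X_6$ |

For instance, the first query to Server 1 is $U_3-U_1$ plus the unit vector that selects the symbol $W_\theta^1$. The server multiplies $\mathbf W$ by this query and adds the mask $S_3-S_1$.

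Each server uses only its own keys, and the six masks on any line are linearly independent. As shown next, this gives the required privacy. The user obtains $8$ desired symbols from $14$ downloaded symbols, so the rate is $4/7$.

### B. A general linear scheme

The following is the scheme of [5], [8], with a matrix of restricted support in place of the Reed–Solomon generator matrix.

**Lemma 3.** *Let $\mathbf G$ be a $J\times\bar L$ matrix over $\mathbb F$ with $\bar L>J$. Assign each row to a colluding set and each column to a server. Suppose that*

1. *an entry is zero unless the server of its column belongs to the set of its row;*
2. *for every $\mathcal N\in\mathcal P_c\cup\mathcal P_e$, the submatrix $\mathbf G_{\mathcal N}$ of the columns assigned to servers in $\mathcal N$ has full column rank.*

*Then there is a scheme with $L=\bar L-J$ that downloads $\bar L$ symbols and uses $J$ key symbols.*

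*Proof.* Since $\mathbf G$ has rank at most $J$, there is an $L\times\bar L$ matrix $\mathbf V$ whose rows are linearly independent modulo the row space of $\mathbf G$. Let $\mathbf S$ be a uniform row vector in $\mathbb F^J$, and let $S_m$ consist of the coordinates whose rows are assigned to $\mathcal T_m$. Let $\mathbf E_\theta$ be the $KL\times L$ matrix with $\mathbf W\mathbf E_\theta=W_\theta$.

The user draws a uniform $KL\times J$ matrix $\mathbf U$. The queries and answers are

$$\mathbf Q=\mathbf U\mathbf G+\mathbf E_\theta\mathbf V,\qquad \mathbf A=\mathbf W\mathbf Q+\mathbf S\mathbf G=(\mathbf W\mathbf U+\mathbf S)\mathbf G+W_\theta\mathbf V.$$

Each server receives its own columns of $\mathbf Q$ and returns the corresponding entries of $\mathbf A$. We check (2)–(6) in turn.

- Condition 1 gives (2).
- Reducing $\mathbf A$ modulo the row space of $\mathbf G$ determines $W_\theta$, which gives (3).
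- The vector $\mathbf X=\mathbf W\mathbf U+\mathbf S$ is uniform and independent of $(\mathbf W,\mathbf U)$. The user's view is a function of $(\mathbf U,\mathbf X,W_\theta)$, which gives (4).
- For $\mathcal T\in\mathcal P_c$, condition 2 makes $\mathbf U\mathbf G_{\mathcal T}$ uniform. The queries to $\mathcal T$ are therefore uniform and independent of $(\mathbf W,\mathbf S)$ for every $\theta$. The answering rule does not depend on $\theta$, so (5) holds.
- For $\mathcal E\in\mathcal P_e$, the mask $\mathbf S\mathbf G_{\mathcal E}$ is uniform and independent of $(\mathbf W,\mathbf Q)$, which gives (6). ∎

### C. Arbitrary patterns: achievability in Theorem 3

Suppose that $\Phi^*>1$. Take a rational optimal solution $(\mathbf y,\mathbf r)$ of (LP) and a positive integer $J$ such that all $Jy_n$ and $Jr_m$ are integers. Assign $Jy_n$ columns to Server $n$ and $Jr_m$ rows to $\mathcal T_m$, so that $\bar L=J\Phi^*$. Put distinct indeterminates in the positions allowed by condition 1 of Lemma 3, and zeros elsewhere.

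Fix $\mathcal N\in\mathcal P_c\cup\mathcal P_e$. Consider any collection of columns of $\mathbf G_{\mathcal N}$, and let $\mathcal B\subseteq\mathcal N$ be the set of their servers. The collection has at most $Jy(\mathcal B)$ columns, and it has indeterminates in exactly $J\sum_{m\in\Gamma(\mathcal B)}r_m$ rows. By (9) and Hall's theorem, the columns of $\mathbf G_{\mathcal N}$ can be matched to distinct rows through allowed positions. The minor on these rows is a nonzero polynomial, because different matchings give different monomials [21].

The product of these minors over all $\mathcal N$ is nonzero and has degree at most $|\mathcal P_c\cup\mathcal P_e|$ in each indeterminate. It therefore takes a nonzero value over any extension of $\mathbb F$ with more than $|\mathcal P_c\cup\mathcal P_e|$ elements. Group the message symbols into symbols of such an extension and apply Lemma 3. The resulting scheme has rate $(\bar L-J)/\bar L=1-1/\Phi^*$ and key ratio $J/(\bar L-J)=1/(\Phi^*-1)$.

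### D. Projective planes: achievability in Theorem 1

Fix a line $\ell_\infty$ of the plane. If a line is missing from $\mathcal P_c$, choose that one. Give each of the other $J=q(q+1)$ lines $\ell$ one key symbol $S_\ell$. We describe the columns of $\mathbf G$ by the masks, which are the entries of $\mathbf S\mathbf G$. Every server has $q$ masks.

- A server on $\ell_\infty$ uses the keys of the $q$ other lines through it.
- A server off $\ell_\infty$ orders the lines through it as $\ell_0,\dots,\ell_q$ and uses $S_{\ell_j}-S_{\ell_0}$ for $j\in[1:q]$.

Condition 1 of Lemma 3 is clear. Every line carries exactly $J$ masks, and every protected set lies in a line. For condition 2, it thus suffices to show that the masks on any line determine all $J$ keys.

Every other line meets $\ell_\infty$, so the masks on $\ell_\infty$ are exactly the $J$ keys. Now let $\ell\ne\ell_\infty$. The server $\ell\cap\ell_\infty$ reveals all its keys, including $S_\ell$. Each other server on $\ell$ reveals all the differences of its keys. One of these keys is $S_\ell$, so all of them are determined. Every line meets $\ell$, and hence every key is determined.

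This argument holds over any field. Lemma 3 gives a scheme with $\bar L=qN$ and $L=qN-q(q+1)=q^3$. Its rate is $q^2/N$ and its key ratio is $(q+1)/q^2$.

## Appendix B: Proof of the Converse in Theorem 3

Consider any scheme, and write $Q=Q_{1:N}^{[1]}$ and $A=A_{1:N}^{[1]}$. By (3) and (4),

$$I(W_1;A\mid Q)=L,\qquad I(W_{2:K};A\mid W_1,Q)\le I(W_{2:K};A,Q,W_1)=I(W_{2:K};A,Q)=0.\tag{23}$$

As in [5], [8], we first show that every protected set $\mathcal B$ satisfies

$$I(W;A_{\mathcal B}\mid Q)=0.\tag{24}$$

By (2) and the independence of $Q$ and $(W,S)$, the conditional law of $(W,A_{\mathcal B})$ given $Q$ depends only on $Q_{\mathcal B}$. If $\mathcal B$ lies in an eavesdropping set, (24) therefore follows from (6). If $\mathcal B$ lies in a colluding set, then (5), followed by (4) with $\theta=2$, gives

$$I(W_1;A_{\mathcal B}\mid Q)=I\big(W_1;A^{[1]}_{\mathcal B}\mid Q^{[1]}_{\mathcal B}\big)=I\big(W_1;A^{[2]}_{\mathcal B}\mid Q^{[2]}_{\mathcal B}\big)=0.$$

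Together with the second part of (23), this proves (24).

Now define

$$D=H(A\mid Q),\qquad\tilde y_n=H(A_n\mid A_{1:n-1},Q),\qquad\tilde r_m=I(A;S_m\mid S_{1:m-1},W,Q).$$

By the chain rule, (2) and (23),

$$\sum_n\tilde y_n=D,\qquad\sum_m\tilde r_m=H(A\mid W,Q)=D-L.$$

For a protected set $\mathcal B$ with $\Gamma=\Gamma(\mathcal B)$, we have

$$
\begin{aligned}
\tilde y(\mathcal B)&\le H(A_{\mathcal B}\mid Q)=H(A_{\mathcal B}\mid W,Q)=I(A_{\mathcal B};S_\Gamma\mid W,Q)\\
&\le I(A;S_\Gamma\mid W,Q)=\sum_{m\in\Gamma}I\big(A;S_m\mid S_{\Gamma\cap[1:m-1]},W,Q\big)\le\sum_{m\in\Gamma}\tilde r_m.
\end{aligned}\tag{25}
$$

The first line uses the chain rule, (24) and (2), in that order. For the last inequality, the independence of the keys gives

$$I(A;S_m\mid S_{\mathcal I},W,Q)=H(S_m)-H(S_m\mid A,S_{\mathcal I},W,Q)$$

for $\mathcal I\subseteq[1:m-1]$, and this quantity is nondecreasing in $\mathcal I$.

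If $D=L$, then all $\tilde r_m$ vanish, and (25) applied to singletons gives $D=0$, a contradiction. So $D>L$, and $(\tilde{\mathbf y},\tilde{\mathbf r})/(D-L)$ is feasible for (LP). Hence $\Phi^*\ge D/(D-L)>1$. It follows that

$$\frac{L}{\sum_nH(A_n)}\le\frac LD\le1-\frac1{\Phi^*},\qquad\rho\ge\frac{H(S)}L\ge\frac{D-L}L\ge\frac1{\Phi^*-1}.$$

This completes the proof of Theorem 3. ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. In *Proc. IEEE FOCS*, pages 41–50, 1995.

[2] H. Sun and S. A. Jafar. The capacity of private information retrieval. *IEEE Trans. Inf. Theory*, 63(7):4075–4088, 2017.

[3] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. *J. Comput. Syst. Sci.*, 60(3):592–629, 2000.

[4] H. Sun and S. A. Jafar. The capacity of symmetric private information retrieval. *IEEE Trans. Inf. Theory*, 65(1):322–329, 2019.

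[5] Q. Wang and M. Skoglund. On PIR and symmetric PIR from colluding databases with adversaries and eavesdroppers. *IEEE Trans. Inf. Theory*, 65(5):3183–3197, 2019.

[6] R. Tajeddine, O. W. Gnilke, D. Karpuk, R. Freij-Hollanti, C. Hollanti, and S. El Rouayheb. Private information retrieval schemes for coded data with arbitrary collusion patterns. In *Proc. IEEE ISIT*, pages 1908–1912, 2017.

[7] X. Yao, N. Liu, and W. Kang. The capacity of private information retrieval under arbitrary collusion patterns. arXiv:2001.03843, 2020.

[8] J. Cheng, N. Liu, and W. Kang. The capacity of symmetric private information retrieval under arbitrary collusion and eavesdropping patterns. arXiv:2010.08249, 2020.

[9] Q. Wang, H. Sun, and M. Skoglund. Symmetric private information retrieval with mismatched coded messages and randomness. In *Proc. IEEE ISIT*, 2019.

[10] S. Meel and S. Ulukus. The role of common randomness replication in symmetric PIR on graph-based replicated systems. arXiv:2602.16700, 2026.

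[11] Y. Zhao and H. Sun. Secure summation: Capacity region, groupwise key, and feasibility. arXiv:2205.08458, 2022.

[12] K. Wan, H. Sun, M. Ji, T. Mi, and G. Caire. The capacity region of information theoretic secure aggregation with uncoded groupwise keys. arXiv:2310.09889, 2023.

[13] M. Naor and A. Wool. The load, capacity, and availability of quorum systems. *SIAM J. Comput.*, 27(2):423–447, 1998.

[14] Z. Füredi. Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica*, 1(2):155–162, 1981.

[15] C. M. Swanson and D. R. Stinson. Extended combinatorial constructions for peer-to-peer user-private information retrieval. arXiv:1112.2762, 2011.

[16] A. Fazeli, A. Vardy, and E. Yaakobi. PIR with low storage overhead: Coding instead of replication. arXiv:1505.06241, 2015.

[17] R. H. Bruck and H. J. Ryser. The nonexistence of certain finite projective planes. *Canad. J. Math.*, 1:88–93, 1949.

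[18] C. W. H. Lam, L. Thiel, and S. Swiercz. The non-existence of finite projective planes of order 10. *Canad. J. Math.*, 41(6):1117–1123, 1989.

[19] R. M. Wilson. An existence theory for pairwise balanced designs, III: Proof of the existence conjectures. *J. Combin. Theory Ser. A*, 18:71–79, 1975.

[20] E. G. Kounias. Bounds for the probability of a union, with applications. *Ann. Math. Statist.*, 39(6):2154–2158, 1968.

[21] J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards*, 71B:241–245, 1967.
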